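\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\pr}{pr}

\title{Smooth Lemke-Howson paths for all semidefinite games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Lemke-Howson paths of two-player semidefinite games with real or complex density matrices. Ickstadt, Theobald, Tsigaridas and Varvitsiotis state that these paths are smooth between event points under a non-degeneracy condition. We show that this condition is neither generic nor sufficient, and we prove a stronger conclusion for all games outside a hypersurface: the path is an oriented piecewise analytic arc, exactly two nonsingular branches meet at each event point, and the endpoint has index $+1$.

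We then remove both the hypothesis on the game and the event points. Every game has a lift of polynomial size whose Lemke-Howson path, for a generic label, is a single analytic curve converging to an equilibrium. Both smoothness theorems have quantitative versions. They lead to a Lemke-Howson algorithm for arbitrary semidefinite games which works with polynomially many bits.
\end{abstract}

\maketitle

\section{Introduction}

Lemke and Howson \cite{LH} showed that a Nash equilibrium of a bimatrix game can be found by walking along a polygonal path. The path can be read as a homotopy: one pure strategy receives a large bonus, and an equilibrium is followed while the bonus is withdrawn \cite{GW}. For generic payoffs the path never branches, and Shapley's orientation \cite{Sh} shows that it ends in an equilibrium of index $+1$.

In \emph{semidefinite games} \cite{ITT}, which model non-interactive quantum games, the players choose density matrices instead of probability vectors. Bostanci and Watrous \cite{BW} asked for a Lemke-Howson algorithm in this setting. Ickstadt, Theobald, Tsigaridas and Varvitsiotis \cite{ITTV} carried the bonus homotopy over. Its solution set consists of nonlinear branches joined at \emph{event points}, where strict complementarity fails. Their main theorem \cite[Theorem~6.3]{ITTV} states that, in a non-degenerate real game, every point which is neither an event point nor a Nash equilibrium is smooth. They assume that at most two branches meet at an event point, obtain finiteness of the set of event points conditionally, and leave the analysis of numerical tracing open.

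We prove smoothness theorems which cover the whole path and, after a lifting, all games. The hypothesis of \cite{ITTV} cannot be kept. In Section~\ref{se:eigen} we show that it fails on an open set of games. We also give a $2\times2$ game which satisfies it for every value of the bonus and whose path branches at a non-event point. Thus \cite[Theorem~6.3]{ITTV} does not hold as stated. No other dense, basis-independent hypothesis can repair it.

Let the strategies have orders $m$ and $n$, and put $N=m+n$. Our first main result, in Section~\ref{se:generic}, concerns the path exactly as defined in \cite{ITTV}. For all games outside an algebraic hypersurface, it is an arc which is analytic except at $2^{O(N^2)}$ event points. At each of them exactly two branches meet, both continue as nonsingular analytic curves, and a determinant tells in which direction to proceed. In particular, no Puiseux series are needed. The arc ends in an equilibrium of index $+1$.

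Our second main result, in Section~\ref{se:lift}, makes no assumption on the game and does not perturb it. We construct a lifted semidefinite game of order $N^2$ whose equilibria map onto those of the given game. For a generic choice of the pure strategy receiving the bonus, the Lemke-Howson path of the lift has no event points at positive bonus. It is one analytic curve, and it converges to an equilibrium.

Sections~\ref{se:tracing} and~\ref{se:uniform} make both results quantitative. With probability $1-\eta$ over the label, the smallest singular value of the Jacobian is at least $2^{-O(N^2)}\eta$ from an explicit starting point to the end of the lifted path, however degenerate the game is. Tracing this path gives an $\varepsilon$-equilibrium in $2^{O(N^2)}/(\eta\varepsilon^2)$ steps, each of polynomial cost. This answers the question of Bostanci and Watrous without a non-degeneracy assumption. We do not claim a new complexity bound for the equilibrium problem itself.

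Several ingredients are classical. The coordinates of Section~\ref{se:eigen} are the matrix form of those of Kohlberg and Mertens \cite{KM} and of Robinson's normal map \cite{Ro}. Govindan and Wilson \cite{GW} use them to follow paths in finite games. Generic oddness of the number of equilibria is known in a semialgebraic setting from Bich and Fixary \cite{BF}. For semidefinite optimization, generic strict complementarity is treated in \cite{AHO}, solution trajectories in \cite{BHKM}, and the stratification by inertia in \cite{BDFL}.

The lift combines the standard symmetrization of a game, the imitation games of McLennan and Tourky \cite{MT}, and purification of density matrices. Smooth homotopies obtained from Sard's theorem appear in \cite{CMY} and, for finite games, in \cite{HP}. Our estimates follow the idea of Yomdin's quantitative Sard theorem \cite{Yo}. The closest algorithmic work is that of Attias, Dagan, Daskalakis, Yao and Zampetakis \cite{ADDYZ}, who bound the conditioning and the length of a fixed point homotopy in a smoothed model. In our algorithm only the label is random.

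\section{Preliminaries}

\subsection{Semidefinite games and the bonus homotopy}

Let $\K\in\{\R,\C\}$ and $m,n\ge2$. Write $\cH_m$ for the real vector space of Hermitian $m\times m$-matrices over $\K$, with inner product $\langle S,T\rangle=\tr(ST)$ and norm $\|\cdot\|$. The trace norm is $\|\cdot\|_1$. Let $S^0$ be the traceless part of $S$, let $\cH_m^0$ be the space of traceless matrices, and let $\cD_m=\{X\succeq0:\tr X=1\}$.

A semidefinite game $G$ is given by linear maps $\Phi_A:\cH_n\to\cH_m$ and $\Phi_B:\cH_m\to\cH_n$. At $(X,Y)\in\cD_m\times\cD_n$ the payoffs are $p_A=\langle X,\Phi_A(Y)\rangle$ and $p_B=\langle Y,\Phi_B(X)\rangle$. The pair is an \emph{$\varepsilon$-equilibrium} if both regrets $\lambda_{\max}(\Phi_A(Y))-p_A$ and $\lambda_{\max}(\Phi_B(X))-p_B$ are at most $\varepsilon$. It is a Nash equilibrium if and only if, for some $w,v\in\R$,
\begin{equation}\label{eq:cp}
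W=wI-\Phi_A(Y)\succeq0,\quad V=vI-\Phi_B(X)\succeq0,\quad XW=0,\quad YV=0;
\end{equation}
see \cite[Theorem~2.1]{ITTV}. Indeed, \eqref{eq:cp} says that each strategy is supported on the top eigenspace of its payoff matrix. The equilibrium is \emph{strictly complementary} if $X+W\succ0$ and $Y+V\succ0$.

A \emph{label} is a unit vector $u\in\K^m$. The game $G(t)$ arises by adding the bonus $t\tr(Y)uu^*$ to $\Phi_A(Y)$. The homotopies of \cite{ITTV} are those where $u$ is a standard basis vector. The \emph{Lemke-Howson set} is the closed semialgebraic set
\[
\cL(G,u)=\{(X,Y,t): t\ge0,\ (X,Y)\text{ is a Nash equilibrium of }G(t)\}.
\]
An \emph{event point} is a point of it at which strict complementarity fails. If $G(t)$ has a unique equilibrium for all large $t$, these equilibria form a \emph{ray}. The \emph{Lemke-Howson path} is the closure of the component of $\cL(G,u)\cap\{t>0\}$ containing the ray.

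\subsection{Sets of low complexity}

We use basic facts on semialgebraic sets from \cite{BCR}. A semialgebraic map is analytic on the strata of a finite stratification and does not increase dimension. A semialgebraic null set lies in an algebraic hypersurface, defined over the real algebraic numbers if the set is.

All constants in the $O$-notation are absolute. We say that a set has \emph{low complexity} if it is a linear image of a real algebraic set given by equations of degree $O(1)$ in $O(N^2)$ variables. Up to the constants, this class is closed under a bounded number of unions and intersections. Slack variables allow $O(N^2)$ polynomial inequalities of bounded degree. We can also use a bounded number of conditions $S\succeq0$ or $S\succ0$ on matrices of order at most $N$, by writing $S=RR^*$ and, in the second case, $RR'=I$.

By Milnor's theorem \cite{Mi}, a subset of $\R^a$ defined by equations of degree at most $b$ has at most $b(2b-1)^{a-1}$ connected components. Hence every affine section of a set of low complexity has at most $2^{O(N^2)}$ components.

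\begin{lemma}\label{le:volume}
Let $T\subset\R^a$, $a=O(N^2)$, have low complexity and dimension at most $j$. If $T$ lies in a cube of side $O(1)$, then $\vol_j(T)\le2^{O(N^2)}$.
\end{lemma}

\begin{proof}
By the Cauchy-Binet formula, the absolute Jacobians of the coordinate projections $T\to\R^j$ have sum at least $1$ on the $j$-dimensional strata. There are at most $2^a$ such projections. Each has an image of volume at most $2^{O(N^2)}$. Almost all of its fibers are finite, and so have at most $2^{O(N^2)}$ points. The area formula gives the claim.
\end{proof}

\section{An eigenvalue view on event points}\label{se:eigen}

We encode a strategy and its slack matrix in one matrix. For $P\in\cH_m^0$ there is a unique $\theta\in\R$ with $\tr(P-\theta I)_+=1$, where $S_+$ is the positive part of $S$. Put
\[
X=(P-\theta I)_+,\qquad W=(\theta I-P)_+ .
\]
For $X'\in\cD_m$ we have $\langle P-X,X'-X\rangle=-\langle W,X'\rangle\le0$, so $X$ is the point of $\cD_m$ nearest to $P$. The map $P\mapsto(X,W)$ is a homeomorphism onto the set of pairs with $X\in\cD_m$, $W\succeq0$ and $XW=0$. Its inverse is $P=(X-W)^0$. In the same way, $Q\in\cH_n^0$ encodes a pair $(Y,V)$.

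Let $E=\cH_m^0\times\cH_n^0$ and $d=\dim E$. For $z=(P,Q)\in E$ define
\begin{equation}\label{eq:F}
\begin{aligned}
F(z)&=-\big((W+\Phi_A(Y))^0,\,(V+\Phi_B(X))^0\big)\\
&=z-\big((X+\Phi_A(Y))^0,\,(Y+\Phi_B(X))^0\big).
\end{aligned}
\end{equation}
The map $F$ is continuous and semialgebraic, and $F-\mathrm{id}$ is bounded. For $c=(C_1,C_2)\in E$, the \emph{shifted game} $G_c$ has the payoff maps $\Phi_A(Y)+\tr(Y)C_1$ and $\Phi_B(X)+\tr(X)C_2$. Put $e=((uu^*)^0,0)\ne0$. By \eqref{eq:cp} we can identify
\begin{equation}\label{eq:line}
\cL(G_c,u)=\{(z,t): t\ge0,\ F(z)=c+te\}.
\end{equation}

The \emph{defect} of $z$ is $\dim\ker(X+W)+\dim\ker(Y+V)$. Let $E_j$ be the set of points of defect $j$. The event points are the solutions of positive defect.

\begin{lemma}\label{le:wall}
\begin{enumerate}
\item The set $E_0$ is open. On it, $X,W,Y,V,F$ are analytic and the ranks are locally constant.
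\item Near a point of $E_1$ there is an analytic function $g$ with $dg\ne0$ and $E_1=\{g=0\}$. The restrictions of $(X,Y)$ to $\{g\le0\}$ and $\{g\ge0\}$ extend analytically. The resulting extensions $F^-$ and $F^+$ of $F$ satisfy $F^+-F^-=g\,b$ for an analytic map $b$. Between $g<0$ and $g>0$, the rank of one strategy grows by one and the other rank is unchanged.
\item The points of defect at least $2$ form a set of dimension at most $d-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $P$, and put $\lambda_{m+1}=-\infty$. Where $\lambda_r>\lambda_{r+1}$, the spectral projector $\Pi_r$ of the $r$ largest eigenvalues is analytic. So are
\[
\theta_r=(\lambda_1+\dots+\lambda_r-1)/r\quad\text{and}\quad X_r=\Pi_r(P-\theta_rI).
\]
We have $\theta=\theta_r$ and $X=X_r$ whenever $\lambda_r\ge\theta_r\ge\lambda_{r+1}$. On $E_0$ both inequalities are strict for $r=\rank X$, which proves (1).

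For (2), suppose that the kernel belongs to the first player; the other case is symmetric. With $r=\rank X$, we have $\lambda_r>\theta=\lambda_{r+1}>\lambda_{r+2}$ at the given point. Nearby, let $qq^*$ be the spectral projector of $\lambda_{r+1}$ and put $g=\lambda_{r+1}-\theta_r$. The gradient of $g$ is the nonzero traceless matrix $qq^*-\Pi_r/r$. Since $\theta_{r+1}=\theta_r+g/(r+1)$, we have $X=X_r$ for $g\le0$ and $X=X_{r+1}$ for $g\ge0$. Moreover,
\[
X_{r+1}-X_r=\frac{g}{r+1}\,(r\,qq^*-\Pi_r).
\]
Substitution in the second line of \eqref{eq:F} gives (2).

The Hermitian matrices of nullity $j$ form a cone of codimension $\dim\cH_j\ge j$. The map $P\mapsto P-\theta I$ is a semialgebraic bijection onto $\{S:\tr S_+=1\}$, and this set meets each ray from the origin at most once. Thus nullity $j$ has codimension at least $j$ in $\cH_m^0$. Adding the codimensions for the two players gives (3).
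\end{proof}

\subsection*{Non-degeneracy and regularity}

In \cite[Definition~3.3]{ITTV}, a real game is called \emph{non-degenerate} if it satisfies the following two conditions.

I) For all strategies, the top eigenvalues of $\Phi_B(X)$ and $\Phi_A(Y)$ have multiplicities at most $\rank X$ and $\rank Y$, respectively.

II) The equations $XW=0$, $YV=0$ have finitely many solutions in complex symmetric matrices $X,Y$ of trace one.

\begin{example}\label{ex:open}
Condition I) fails on an open set of games. Let $m=3$, $n=2$, and let $\Phi_B(X)$ be the upper left $2\times2$-block of $X$. When a unit vector $a\in\R^3$ runs through the equator $a_3=0$, the point $\Phi_B(aa^T)^0\in\cH_2^0\cong\R^2$ winds twice around the origin. The winding number is the same for all nearby games. In each of them, $\Phi_B(aa^T)$ is therefore a multiple of $I$ for some $a$ in the upper hemisphere.
\end{example}

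\begin{example}\label{ex:node}
Conditions I) and II) do not imply smoothness. Let $\K=\R$, $m=n=2$, $u=(1,0)^T$ and
\[
\Phi_A(Y)=\begin{pmatrix}\tr Y&2Y_{12}\\2Y_{12}&0\end{pmatrix},\qquad
\Phi_B(X)=\begin{pmatrix}\tr X&X_{12}\\X_{12}&0\end{pmatrix}.
\]
Write $x=X_{12}$ and $y=Y_{12}$. In $G(t)$ each player faces a matrix $T=\left(\begin{smallmatrix}\alpha&\beta\\\beta&0\end{smallmatrix}\right)$ with $\alpha\ge1$. Its eigenvalues are simple, so I) holds and there are no event points. The best response has the off-diagonal entry $\beta/\sqrt{\alpha^2+4\beta^2}$. Hence the equilibria are given by
\[
x=\frac{2y}{\sqrt{(1+t)^2+16y^2}},\qquad y=\frac{x}{\sqrt{1+4x^2}},
\]
and $\cL(G,u)$ is analytically isomorphic to the plane curve
\begin{equation}\label{eq:node}
x\,\big((1+t)^2(1+4x^2)+16x^2-4\big)=0,\qquad t\ge0.
\end{equation}
For $t>1$ the only solution is $x=0$. At $(x,t)=(0,1)$ this ray crosses the second component transversally, so the Lemke-Howson path has a node.

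It remains to check II) for $G(t)$. Also for complex $\beta$, the matrix $T$ is not scalar. A strategy solving the complementarity equation is thus $aa^T$, where $a^Ta=1$ and $a$ is an eigenvector of $T$. This leaves at most two choices for given $T$, and it implies $(a_1a_2)^2(\alpha^2+4\beta^2)=\beta^2$. We obtain
\[
x^2((1+t)^2+16y^2)=4y^2,\qquad y^2(1+4x^2)=x^2 .
\]
These equations imply \eqref{eq:node} and determine $y$ up to sign. Hence $G(t)$ is non-degenerate for every $t\ge0$.
\end{example}

In the proof of \cite[Theorem~6.3]{ITTV}, the differential of $XW$ in the direction $(H,K)$ is written as $WH-X\Phi_A(K)$. The correct expression is $HW-X\Phi_A(K)$, whose two terms can cancel. The next statement shows that a generic hypothesis has to involve the label.

\begin{prop}\label{pr:basis}
Every dense class of real $2\times2$ games which is invariant under orthogonal changes of basis contains a game whose Lemke-Howson set for the label $(1,0)^T$ has a node at a non-event point with $t>0$.
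\end{prop}

\begin{proof}
Consider games near Example~\ref{ex:node}, labels $u=(\cos\psi,\sin\psi)^T$ with small $\psi$, and points near the node. The top eigenvalues remain simple, and $X$ is a projector of rank one determined by $x$. Composing the two best responses gives an analytic function $f(x,t,\psi)$. The equilibria are the zeros of $h=x-f$.

For the game of the example, $h(x,t,0)=x(t-1)/(t+1)+O(x^3)$ and $h_\psi(0,1,0)=-1/2$. Hence $(h,h_x,h_t)$ has a nonsingular zero at $(0,1,0)$. By the implicit function theorem, this zero persists in every nearby game. The Hessian of $h$ in $(x,t)$ remains indefinite, so the Morse lemma gives a node. Choose a nearby game in the class, and rotate the basis so that the corresponding label becomes $(1,0)^T$.
\end{proof}

\begin{definition}
The pair $(G,u)$ is \emph{regular} if the following conditions hold.
\begin{enumerate}
\item[(R1)] The top eigenvalue of $\Phi_B(uu^*)$ is simple.
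\item[(R2)] Every $(z,t)\in\cL(G,u)$ has defect $j\le1$, and the map $E_j\times\R\to E$, $(z,t)\mapsto F(z)-te$, has a surjective derivative there.
\item[(R3)] If $F(z)=0$, then $z\in E_0$ and $DF(z)$ is invertible.
\end{enumerate}
In (R3), the sign of $\det DF(z)$ is the \emph{index} of the equilibrium.
\end{definition}

\section{Lemke-Howson paths of generic games}\label{se:generic}

We first show that regularity is generic and describe the beginning of the path.

\begin{lemma}\label{le:generic}
For every game $G$ and every label $u$, the shifts $c$ for which $(G_c,u)$ is not regular lie in an algebraic hypersurface of $E$. For every $u$, the games $G$ for which $(G,u)$ is not regular lie in an algebraic hypersurface of the space of games.
\end{lemma}

\begin{proof}
Both exceptional sets are semialgebraic, so it suffices to show that they are null sets. Condition (R1) fails only if the discriminant of $\Phi_B(uu^*)+C_2$ vanishes. For the other conditions we use \eqref{eq:line}. By Lemma~\ref{le:wall}, the values $F(z)-te$ with $z$ of defect at least $2$ form a set of dimension less than $d$. So do the values $F(z)$ with $z$ of positive defect. By Sard's theorem, the critical values of $F-te$ on $E_0\times\R$ and on $E_1\times\R$ form null sets, as do those of $F$ on $E_0$. This proves the first claim.

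The games $G_c$, $c\in E$, form a coset of a linear subspace which does not depend on $G$. The second claim therefore follows from Fubini's theorem.
\end{proof}

\begin{lemma}\label{le:ray}
If (R1) holds, then $G(t)$ has a unique Nash equilibrium for all large $t$. It is strictly complementary and depends continuously on $t$.
\end{lemma}

\begin{proof}
For large $t$, the top eigenvalue of $uu^*+\Phi_A(Y)/t$ is simple for all $Y\in\cD_n$. As $t\to\infty$, the best response to $Y$ tends uniformly to $uu^*$, and its Lipschitz constant in $Y$ tends to zero. By (R1), the top eigenvalue of $\Phi_B(X)$ is simple near $uu^*$, so the second player's best response is unique and Lipschitz there. The composition of the two maps is a uniform contraction of $\cD_n$.
\end{proof}

For a linear map $J:E\times\R\to E$, define the vector $\xi(J)$ of signed maximal minors by
\[
\ell(\xi(J))=\det\begin{pmatrix}J\\ \ell\end{pmatrix}\quad\text{for all linear forms }\ell .
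\]
It lies in $\ker J$ and is nonzero exactly when $J$ is surjective. At non-event points we write $\xi=\xi(DF(z),-e)$. Its last coordinate is
\begin{equation}\label{eq:dt}
dt(\xi)=\det DF(z).
\end{equation}

\begin{thm}\label{th:generic}
Fix a label $u$. For every game $G$ outside an algebraic hypersurface, and more precisely whenever $(G,u)$ is regular, the set $\cL=\cL(G,u)$ has the following properties.
\begin{enumerate}
\item It is a one-dimensional topological manifold whose boundary is the set of Nash equilibria of $G$. At every non-event point it is a nonsingular analytic curve.
\item There are at most $2^{O(N^2)}$ event points. Each is the common end of exactly two branches, and each of these continues through it as a nonsingular analytic curve. At an event point the rank of exactly one strategy changes, and it changes by one.
\item The vectors $\xi$ orient $\cL$ consistently, also across the event points.
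\item The Lemke-Howson path ends in a Nash equilibrium of index $+1$. Every other component is a loop or an arc joining two Nash equilibria of opposite index.
\end{enumerate}
\end{thm}

\begin{proof}
We work in the coordinates $(z,t)$. By \eqref{eq:F}, the equations $F(z)=te$ and $F^\pm(z)=te$ express $z$ as a linear function of $(X,Y,t)$. Hence the nonsingular curves found below are also nonsingular in the coordinates $(X,Y,t)$.

At a non-event point, (R2) and the implicit function theorem give an analytic curve with tangent vector $\xi$. By (R3) and \eqref{eq:dt}, it is transversal to $\{t=0\}$ wherever it meets this hyperplane.

At an event point we have $t>0$ and $z\in E_1$. Take $g,F^\pm,b$ from Lemma~\ref{le:wall}, and put $J^\pm=(DF^\pm(z),-e)$. Since $g(z)=0$, we have $J^+-J^-=b\,dg$. Row operations give
\begin{equation}\label{eq:pivot}
dg(\xi(J^+))=\det\begin{pmatrix}J^+\\dg\end{pmatrix}
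=\det\begin{pmatrix}J^-\\dg\end{pmatrix}=dg(\xi(J^-)).
\end{equation}
By (R2), $J^\pm$ maps the $d$-dimensional space $\ker dg\subset E\times\R$ bijectively onto $E$. So the number \eqref{eq:pivot} is nonzero. Thus the sets $\Gamma^\pm=\{F^\pm=te\}$ are locally nonsingular analytic curves, and $g$ is a local parameter on each. Near the event point,
\[
\cL=(\Gamma^-\cap\{g\le0\})\cup(\Gamma^+\cap\{g\ge0\}),
\]
and $g$ maps this set homeomorphically onto an interval. By \eqref{eq:pivot}, $\xi$ increases $g$ on both branches or decreases $g$ on both. This proves (1), (3) and the local part of (2).

The event points are isolated. They are described by \eqref{eq:cp} for $G(t)$ and the existence of a unit vector in the kernel of $\diag(X+W,Y+V)$. So they form a set of low complexity, and there are at most $2^{O(N^2)}$ of them.

The sets $\cL\cap\{t\le t_0\}$ are compact. By Lemma~\ref{le:ray}, the component containing the ray is therefore a half-line, and all other components are compact. Since $t$ is not constant on the ray, \eqref{eq:dt} gives a point of the ray with $\det DF(z)\ne0$. This $z$ is the only preimage of $te$. The map $F$ has degree one because $F-\mathrm{id}$ is bounded, so $\det DF(z)>0$. Thus $\xi$ points towards $t=\infty$ on the ray. By (3), it points into $\cL$ at the endpoint of the path, which means index $+1$ by \eqref{eq:dt}. On a compact arc, $\xi$ points inwards at one end and outwards at the other.
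\end{proof}

Equation \eqref{eq:pivot} is the pivoting rule. One follows $-\xi$, exchanges $F^-$ and $F^+$ at an event point, and again follows $-\xi$. The bonus $t$ need not be a local parameter.

\section{Lemke-Howson paths without event points}\label{se:lift}

Now let $G$ be arbitrary. Scaling the payoffs by a positive factor and adding constants does not change the equilibria. We may thus assume that $G$ is \emph{normalized}, that is,
\[
\tfrac12I\preceq\Phi_A(Y)\preceq I\quad\text{and}\quad\tfrac12I\preceq\Phi_B(X)\preceq I
\qquad(X\in\cD_m,\ Y\in\cD_n).
\]

\subsection{The lifted game}

For $Z\in\cH_N$ with diagonal blocks $Z_1\in\cH_m$ and $Z_2\in\cH_n$, put
\[
M(Z)=\diag(\Phi_A(Z_2),\Phi_B(Z_1)),\qquad \gap(Z)=\lambda_{\max}(M(Z))-\langle Z,M(Z)\rangle .
\]
We have $0\preceq M(Z)\preceq I$ on $\cD_N$. Consequently, the operator norm of $M(H)$ is at most $\|H\|_1$ for all $H\in\cH_N$.

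\begin{lemma}\label{le:sym}
Let $Z\in\cD_N$ with $\gap(Z)\le1/5$. Then $a=\tr Z_1$ and $b=\tr Z_2$ are positive, and $\pi(Z)=(Z_1/a,Z_2/b)$ is a $10\gap(Z)$-equilibrium of $G$. Every Nash equilibrium of $G$ equals $\pi(Z)$ for some $Z\in\cD_N$ with $\gap(Z)=0$.
\end{lemma}

\begin{proof}
Let $\lambda=\lambda_{\max}(M(Z))$. We have $\lambda\ge\max(a,b)/2$ and $\langle Z,M(Z)\rangle\le2ab$. If $\min(a,b)\le1/8$, this gives $\gap(Z)\ge7/32>1/5$. Hence $a,b>1/8$ and $ab>1/10$. With the payoffs $p_A,p_B$ at $\pi(Z)$,
\[
\gap(Z)=a(\lambda-bp_A)+b(\lambda-ap_B),
\]
which is at least $ab$ times the sum of the two regrets. Conversely, for a Nash equilibrium $(X,Y)$ take $Z=\diag(p_AX,p_BY)/(p_A+p_B)$.
\end{proof}

Identify $\K^{N^2}$ with the space of $N\times N$-matrices, with inner product $\tr(R^*R')$. For a matrix $R$ of norm one, let $[R]\in\cD_{N^2}$ be the orthogonal projector onto $\K R$. For $S\in\cH_N$, let $S\otimes I$ be the operator $R\mapsto SR$. The adjoint of $S\mapsto S\otimes I$ is the partial trace $\tr_2$. It satisfies $\tr_2[R]=RR^*$ and maps $\cD_{N^2}$ onto $\cD_N$.

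\begin{definition}
The \emph{lift} $\hat G$ of $G$ is the semidefinite game on $\cD_{N^2}\times\cD_{N^2}$ with
\[
\hat\Phi_A(\hat Y)=M(\tr_2\hat Y)\otimes I,\qquad \hat\Phi_B(\hat X)=\hat X .
\]
\end{definition}

\begin{lemma}\label{le:onto}
The map $(\hat X,\hat Y)\mapsto\pi(\tr_2\hat Y)$ sends the Nash equilibria of $\hat G$ onto those of $G$.
\end{lemma}

\begin{proof}
In an equilibrium, the image of $\hat Y$ lies in the top eigenspace of $\hat X$. Hence it lies in the image of $\hat X$, and so in the top eigenspace of $\hat\Phi_A(\hat Y)$. This gives $\gap(\tr_2\hat Y)=0$. Conversely, if $\gap(Z)=0$, then $\hat X=\hat Y=[Z^{1/2}]$ is an equilibrium. Now apply Lemma~\ref{le:sym}.
\end{proof}

\subsection{The path of the lifted game}

A label of $\hat G$ is a matrix $U$ of norm one. We take $U$ invertible and put $C=UU^*\in\cD_N$. Let $k=\dim\cH_N-1$. On the $(k+1)$-dimensional convex set
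\[
\Omega=\{(Z,w)\in\cH_N\times\R:\ \tr Z=1,\ Z\succ0,\ S:=wI-M(Z)\succ0\}
\]
define
\[
\tau=\sqrt{\tr(SZS)},\qquad \Psi(Z,w)=SZS/\tau^2 .
\]
The map $\Psi$ takes values in the $k$-dimensional affine space of matrices of trace one. We write $\Gamma_C=\Psi^{-1}(C)$.

\begin{lemma}\label{le:fiber}
The set $\cL(\hat G,U)\cap\{t>0\}$ contains no event point. It is the bijective image of $\Gamma_C$ under the analytic map
\[
(Z,w)\mapsto([R],[R],t),\qquad R=\tau S^{-1}U,\quad t=1/\tr(S^{-1}C),
\]
whose inverse is polynomial. On $\Gamma_C$ we have $w-1\le t\le w$ and
\begin{equation}\label{eq:tau}
\gap(Z)\le\tau\le t\le\tau/\lambda_{\min}(C).
\end{equation}
\end{lemma}

\begin{proof}
Let $t>0$, $\hat Y\in\cD_{N^2}$ and $Z=\tr_2\hat Y$. The first player faces the operator $T=M(Z)\otimes I+t[U]$. If $q$ is a top eigenvector of $M(Z)$, then $qq^*U$ is a top eigenvector of $M(Z)\otimes I$. Its inner product with $U$ is $q^*Cq>0$. Hence $\lambda_{\max}(T)>\lambda_{\max}(M(Z))$.

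For $w>\lambda_{\max}(M(Z))$, the equation $TR=wR$ reads $SR=t\tr(U^*R)\,U$. It has a nonzero solution if and only if $t\tr(S^{-1}C)=1$, and then the solutions are the multiples of $S^{-1}U$. The function $\tr(S^{-1}C)$ is strictly decreasing in $w$. So this condition characterizes the top eigenvalue of $T$, and that eigenvalue is simple.

The unique best response to $\hat Y$ is therefore $[R]$, where $R=\mu S^{-1}U$ and $\mu>0$ normalizes $R$. The unique best response to $[R]$ is $[R]$, again for a simple eigenvalue. Thus all equilibria are strictly complementary. They correspond to the solutions of $Z=RR^*$, that is, of $SZS=\mu^2C$. Taking traces gives $\mu=\tau$. The inverse map is $Z=\tr_2\hat Y$, $w=\langle\hat X,T\rangle$.

The number $t$ is a harmonic mean of eigenvalues of $S$, so it lies in $[w-1,w]$. By the Cauchy-Schwarz inequality, $\gap(Z)\le\tr(ZS)\le\tau$. Finally, $\tr Z=1$ gives $1/\tau=\sqrt{\tr(S^{-2}C)}$, and
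\[
\tr(S^{-1}C)\le\sqrt{\tr(S^{-2}C)}\le\lambda_{\max}(S^{-1})\le\tr(S^{-1}C)/\lambda_{\min}(C).\qedhere
\]
\end{proof}

By Uhlmann's theorem \cite{Uh}, the bonus in the lift acts on $Z$ as a reward for fidelity with $C$. The equation $SZS=\tau^2C$ is thus a relative of regularized best responses \cite{LMB} and of weighted central paths \cite{MST}. We do not use these interpretations.

\begin{lemma}\label{le:start}
For every $w\ge12$ there is exactly one $Z(w)$ with $(Z(w),w)\in\Gamma_C$. It is the fixed point of an explicit $\frac12$-contraction of $\cD_N$ in the trace norm, and it is $\frac1{12}$-Lipschitz in $w$.
\end{lemma}

\begin{proof}
With $K=I-M(Z)/w$, the equation of $\Gamma_C$ is
\[
Z=\frac{K^{-1}CK^{-1}}{\tr(K^{-1}CK^{-1})}.
\]
Here $\frac{11}{12}I\preceq K\preceq I$. As a function of $K$, from the operator norm to the trace norm, the numerator is $2(12/11)^3$-Lipschitz. The denominator is at least $1$, so the quotient is Lipschitz with constant $4(12/11)^3<6$. Since $K$ is $\frac1{12}$-Lipschitz in $Z$ and $\frac1{144}$-Lipschitz in $w$, the claims follow.
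\end{proof}

\begin{thm}\label{th:lift}
Let $G$ be any normalized semidefinite game. For all labels $U$ such that $C=UU^*$ lies outside an algebraic hypersurface, the following holds.
\begin{enumerate}
\item The set $\cL(\hat G,U)\cap\{t>0\}$ is a nonsingular analytic curve without event points.
\item The component containing the ray is a copy of $\R$. At one end $t\to\infty$. At the other end $t\to0$, and the path converges to a Nash equilibrium of $\hat G$, which projects to a Nash equilibrium of $G$.
\end{enumerate}
If the $k$ free real coordinates of the entries of $C\succ0$ are algebraically independent, then the same label works for all normalized games of this format with algebraic payoffs.
\end{thm}

\begin{proof}
By Sard's theorem, the critical values of $\Psi$ form a semialgebraic null set. Let $C\succ0$ lie outside a hypersurface containing them. Then $\Gamma_C$ is an analytic curve without boundary, and Lemma~\ref{le:fiber} gives (1).

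For $\varepsilon>0$, the set $\Gamma_C\cap\{w\le12,\ \tau\ge\varepsilon\}$ is compact. Indeed, it is bounded, and at a limit point the matrices $Z,S\succeq0$ are invertible because $SZS=\tau^2C\succ0$. The component containing the ray $\{w\ge12\}$ is not compact, so it is a copy of $\R$. By Lemma~\ref{le:start}, the complement of the ray in it is a half-line in $\{w<12\}$. This half-line eventually leaves each of the compact sets above. Hence $\tau\to0$ along it, and $t\to0$ by \eqref{eq:tau}.

Its image in $\cL(\hat G,U)$ is a bounded semialgebraic curve, which has finite length and therefore converges. The limit lies in the closed set $\cL(\hat G,U)$ and has $t=0$. Lemma~\ref{le:onto} completes the proof of (2).

For algebraic payoffs, the hypersurface can be defined over the real algebraic numbers. This gives the last claim.
\end{proof}

\section{Tracing the lifted path}\label{se:tracing}

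The path can be followed in $\Omega$, so matrices of order $N^2$ are never formed. Let $C\succeq I/(2N)$ be a regular value of $\Psi$. Let $\Gamma\subset\Gamma_C$ be the part of the Lemke-Howson path with $w\le12$. We parametrize it by arc length as $p(s)$, starting from $p(0)=(Z(12),12)$.

For a linear map $J$ between Euclidean spaces, put $\sigma(J)=\min_{\|y\|=1}\|J^Ty\|$. If $J$ is surjective, this is its smallest singular value. Restricting $J$ to a subspace does not increase $\sigma$. We apply the standard Euler-Newton method \cite{AG} to the cubic map
\[
\Theta(Z,w)=SZS-\tr(SZS)\,C\in\cH_N^0 .
\]

\begin{prop}\label{pr:trace}
Let $0<\delta\le1$ and $0<\varepsilon\le1/10$, and suppose that $\sigma(D\Psi)\ge\delta$ on $\Gamma$. Then $2^{O(N^2)}/(\delta\varepsilon^2)$ Euler-Newton steps along $\Gamma$ yield a $20\varepsilon$-equilibrium of $G$. It suffices to store the data and the iterates with $O(\log(N/(\delta\varepsilon)))$ bits per entry.
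\end{prop}

\begin{proof}
Choose $\Lambda=N^{O(1)}$ with $\Lambda\ge N$ which bounds the first and second derivatives of $\Theta$ and of the polynomial $\tau^2=\tr(SZS)$ on $\{\|Z\|\le2,\ |w|\le13\}$. Put $h=\kappa\delta\varepsilon^2/\Lambda$, where $\kappa$ is a small absolute constant. As long as the iterate $q$ satisfies $\tau^2(q)>\varepsilon^2$, replace it by
\[
q'=q+h\,\zeta(q)-D\Theta(q)^+\,\Theta(q).
\]
Here $D\Theta^+$ is the pseudoinverse, and $\zeta$ is the unit vector in $\ker D\Theta$ for which $\det\binom{D\Theta}{\zeta^T}$ has the sign that makes $p'=\zeta(p)$.

By Lemma~\ref{le:start}, $O(\log(1/h))$ iterations of the contraction give a first iterate within $h/10$ of $p(0)$. The same lemma shows that the $w$-coordinate of $p'(0)$ is below $-1/2$, which identifies the sign.

Suppose that $v=q-p(s)$ has norm at most $h/10$ and that $\tau^2(q)>\varepsilon^2$. Let $B$ be the ball of radius $3h$ around $p(s)$. For small $\kappa$ we have $\tau^2\ge\varepsilon^2/2$ on $B$, so $p$ is defined on $[s,s+2h]$. Since $D\Theta=\tau^2D\Psi$ on $\Gamma$, we also have $\sigma(D\Theta)\ge\beta:=\delta\varepsilon^2/4$ on $B$. Differentiating $D\Theta\,\zeta=0$ shows that $\zeta$ is $(\Lambda/\beta)$-Lipschitz on $B$. Note that $\Lambda h/\beta=4\kappa$.

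Taylor expansion of $\Theta(p(s))=0$ at $q$ gives $\Theta(q)=D\Theta(q)v+O(\Lambda h^2)$. The matrix $D\Theta^+D\Theta$ is the orthogonal projector onto $\zeta^\perp$. With $a=h+\langle v,\zeta(q)\rangle\in[0.9h,1.1h]$, we obtain
\[
q'=p(s)+a\,\zeta(q)+O(\kappa h)=p(s+a)+O(\kappa h).
\]
For small $\kappa$ the error is at most $h/20$. This leaves $h/20$ for rounding. The step depends on $q$, $C$ and the payoffs with Lipschitz constant $(\Lambda/\beta)^{O(1)}$, and the estimates tolerate an error of $h$ in the stopping test. So $O(\log(1/h))$ bits suffice.

The set $\Gamma_C\cap\{w\le12\}$ has low complexity. By Lemma~\ref{le:volume}, $\Gamma$ has length at most $2^{O(N^2)}$. Each step advances by at least $0.9h$, which gives the bound on the number of steps.

The last iterate is within $h/10$ of a point $(Z,w)\in\Gamma$ with $\varepsilon^2/2\le\tau^2\le2\varepsilon^2$. At this point $S\preceq12I$, so
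\[
Z=\tau^2S^{-1}CS^{-1}\succeq\frac{\varepsilon^2}{576N}\,I .
\]
For small $\kappa$, the matrix $\tilde Z$ of the last iterate is therefore a density matrix. The gap is $3$-Lipschitz on $\cD_N$ in the trace norm, so \eqref{eq:tau} gives $\gap(\tilde Z)\le2\varepsilon$. By Lemma~\ref{le:sym}, $\pi(\tilde Z)$ is a $20\varepsilon$-equilibrium.
\end{proof}

\section{On the uniform smoothness of the curves}\label{se:uniform}

It remains to bound $\sigma$ from below. A path which passes from large to small values of $\sigma$ has to cross a level set of $\sigma$. We therefore only need to estimate images of hypersurfaces.

\begin{lemma}\label{le:sard}
Let $j=O(N^2)$, and let $\Sigma\subset\R^{j+1}$ have dimension at most $j$ and lie in a ball of radius $L$. Let $f:\Sigma\to\R^j$ have a graph of low complexity. Suppose that the derivative of $f$ along $\Sigma$ satisfies $\sigma\le\delta$ almost everywhere with respect to $\vol_j$. Then a uniform random point of a cube of side $\rho$ lies in $f(\Sigma)$ with probability at most $2^{O(N^2)}\delta L/\rho$.
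\end{lemma}

\begin{proof}
Rescaling the source and the target reduces the claim to $L=\rho=1$. We may replace $\Sigma$ by the preimage of the cube. Strata of dimension less than $j$ have null images. On the other strata, let $s_1\ge\dots\ge s_j$ be the singular values of the derivative. The area formula gives
\[
\vol_j f(\Sigma)\le\int_\Sigma s_1\cdots s_j
\le\delta\int_\Sigma\prod_{i=1}^j\sqrt{1+s_i^2}
=\delta\,\vol_j(\operatorname{graph}f).
\]
Now apply Lemma~\ref{le:volume} to the graph.
\end{proof}

We begin with the path of Section~\ref{se:generic}. Let $\pr:E\to e^\perp$ be the orthogonal projection and let $f=\pr\circ F$. For $z\in E_j$ with $j\le1$, put $\sigma(z)=\sigma(D(f|_{E_j})(z))$. The surjectivity in (R2) is equivalent to $\sigma(z)>0$. On $\cL(G_c,u)$ we have $\|z\|\le t+\|c\|+\sup\|F-\mathrm{id}\|$, so a bound on the bonus gives a bound on $\|z\|$.

\begin{thm}\label{th:quant1}
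Let $G$ be any game, $u$ any label, $L>0$ and $0<\eta<1$. Choose $c$ uniformly in a cube in $E$ of side $\rho$ with an edge parallel to $e$. With probability at least $1-\eta$, the pair $(G_c,u)$ is regular and
\[
\sigma(z)\ge2^{-O(N^2)}\,\eta\rho/L
\]
at all points of its Lemke-Howson path with $\|z\|\le L$, including the event points.
\end{thm}

\begin{proof}
For $\delta>0$, let $\Sigma$ consist of the points $z$ with $\|z\|\le L$ of the following three kinds:
\begin{enumerate}
\item[(a)] $z\in E_0$ and $\delta$ is a singular value of $Df(z)$;
\item[(b)] $z\in E_0$, $\|z\|=L$ and $\sigma(z)\le\delta$;
\item[(c)] $z\in E_1$ and $\sigma(z)\le\delta$.
\end{enumerate}
A semialgebraic function has only finitely many level sets with interior points. So $\dim\Sigma\le d-1$ for all but finitely many $\delta$.

We check that the graph of $f|_\Sigma$ has low complexity, using $X,W,Y,V$ as variables. The set $E_0$ is given by $X+W\succ0$ and $Y+V\succ0$. On $E_1$, one of these conditions, say the first, is replaced by the existence of a unit vector $q$ with $(X+W)q=0$ and $X+W+qq^*\succ0$. The derivatives $\dot X,\dot W$ in a tangent direction $\dot P$ satisfy
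\begin{equation}\label{eq:lin}
(\dot X-\dot W)^0=\dot P,\qquad\tr\dot X=0,\qquad\dot XW+X\dot W=0 .
\end{equation}
If $q$ is present, they also satisfy $q^*\dot Xq=q^*\dot Wq=0$, because $X,W\succeq0$.

In a common eigenbasis of $X$ and $W$, with eigenvalues $x_i$ and $w_i$, the last equation of \eqref{eq:lin} reads $\dot X_{il}w_l+x_i\dot W_{il}=0$. Hence $\dot W_{ii}=0$ if $x_i>0$, and $\dot X_{ii}=0$ otherwise. If $q$ is present, it follows that every solution has $\langle qq^*-\Pi_r/r,\dot P\rangle=0$, so $\dot P$ is tangent to $E_1$. If $\dot P=0$, the trace condition gives $\dot X=\dot W$. Then $(x_i+w_i+x_l+w_l)\dot X_{il}=0$, and so $\dot X=0$.

Thus these equations describe exactly the tangent directions and the derivatives, with $O(N^2)$ variables. On $E_0$, the map $\dot P\mapsto\dot X$ is self-adjoint, since the nearest point map of a convex set is a gradient. Hence the vectors $Df^Ty$ can be described in the same way. The conditions on singular values in (a), (b) and (c) state that there is a unit vector $y$ with $Df\,Df^Ty=\delta^2y$, a unit vector $y$ with $\|Df^Ty\|\le\delta$, and a unit tangent vector $\dot z$ with $\|Df\,\dot z\|\le\delta$, respectively. This proves low complexity.

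By Lemma~\ref{le:sard}, we can choose $\delta=2^{-O(N^2)}\eta\rho/L$ such that $\pr(c)\notin f(\Sigma)$ with probability at least $1-\eta$. In this case the path avoids $\Sigma$, by \eqref{eq:line}. By Lemma~\ref{le:generic}, the pair $(G_c,u)$ is almost surely regular.

By (c), we have $\sigma>\delta$ at the event points in the ball. The one-sided derivatives $\pr\circ DF^\pm$ extend $D(f|_{E_1})$, so $\sigma>\delta$ also holds near these points. By (b), it holds where the path meets the sphere $\|z\|=L$. From any other point of the path in the ball, walk towards $t=\infty$ until an event point or the sphere is reached. On the way, $\sigma$ is continuous and, by (a), never equals $\delta$. Hence $\sigma>\delta$ at the initial point as well.
\end{proof}

For the lift, let $\mathcal Q$ be a cube of side $N^{-2}$ centered at $I/N$ in the space of matrices of trace one. Since $k\le N^2$, every $C\in\mathcal Q$ satisfies $C\succeq I/(2N)$.

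\begin{thm}\label{th:quant2}
Let $G$ be any normalized game and $0<\eta<1$. Choose $C$ uniformly in $\mathcal Q$. With probability at least $1-\eta$, the matrix $C$ is a regular value of $\Psi$ and
\[
\sigma(D\Psi)\ge2^{-O(N^2)}\,\eta\quad\text{on all of }\Gamma .
\]
\end{thm}

\begin{proof}
Let $\Sigma\subset\Omega$ consist of the points with $w\le12$ at which $\delta$ is a singular value of $D\Psi$, together with the points with $w=12$ and $\sigma(D\Psi)\le\delta$. It lies in a ball of radius $13$ and has dimension at most $k$ for all but finitely many $\delta$. After introducing a variable for $\tau^{-2}$, the entries of $\Psi$ and $D\Psi$ are polynomials of bounded degree. As in the previous proof, one further unit vector expresses the conditions on singular values. So the graph of $\Psi|_\Sigma$ has low complexity.

Suppose that $\sigma(D\Psi)\le\delta$ somewhere on $\Gamma$. Then either this holds at $p(0)$, or $\sigma(D\Psi)=\delta$ at some point of $\Gamma$. In both cases $C\in\Psi(\Sigma)$. By Lemma~\ref{le:sard}, this has probability at most $2^{O(N^2)}\delta$. The critical values form a null set, and the claim follows.
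\end{proof}

Combining Theorem~\ref{th:quant2} with Proposition~\ref{pr:trace}, applied to $\varepsilon/20$, we arrive at the algorithmic statement.

\begin{cor}
Let $G$ be any normalized real or complex semidefinite game, and let $0<\varepsilon,\eta<1$. Choose $C$ uniformly in $\mathcal Q$. With probability at least $1-\eta$, tracing the Lemke-Howson path of $\hat G$ with label $C^{1/2}$ yields an $\varepsilon$-equilibrium of $G$ after $2^{O(N^2)}/(\eta\varepsilon^2)$ steps. Each step takes time polynomial in $N$ and $\log(1/(\eta\varepsilon))$, and only $O(N^2+\log(1/(\eta\varepsilon)))$ bits of each entry of $C$ and of the payoffs are used.
\end{cor}

\section{Conclusion and outlook}

For generic semidefinite games, the Lemke-Howson set has the same structure as for bimatrix games: it consists of oriented arcs and loops, with a unique pivot at each event point. For arbitrary games, a lift removes the pivots and leaves one analytic curve which can be traced with polynomial precision.

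We have not analyzed the finite precision detection of event points on the unlifted path, for which Theorem~\ref{th:quant1} supplies the transversality bound. It also remains to determine which equilibria are reached as the label of the lift varies, and whether a similar lift exists for the games with several rounds of interaction considered in \cite{BW}.

\end{document}
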